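# Higher-order strong duality without a given primal solution for regular multiobjective fractional variational problems involving support functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Strong duality theorems for symmetric variational programs usually start from an efficient primal solution. For the higher-order multiobjective fractional pair of Dhingra, Kailey, Ahmad and Sethi, taken with zero end values and free end velocities, we prove that the two problems have a solution in common for a prescribed weight vector. We assume higher-order pseudoinvexity on a cube of parameters, a surjectivity condition on the higher-order terms, Legendre and quadratic growth conditions, and bounds on the ratios. The functionals need not be convex, and no primal solution, linear independence or nonsingular Hessian of the higher-order terms is assumed. When the end velocities must also vanish, as in the original model, the published strong duality theorem is shown to be false. Under a strong form of pseudoinvexity, the gap in that model is at least a constant times the cube of the end velocity of the common solution, and the exponent is sharp.

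**Mathematics Subject Classification.** 49N15, 90C29, 90C32.

**Keywords.** Variational problems, symmetric duality, higher-order pseudoinvexity, existence of solutions, duality gap.

## 1. Introduction

Symmetric duality attaches a minimization problem and a maximization problem to one function of two groups of variables. It was developed for nonlinear programs by Dantzig *et al.* [5] and carried over to the calculus of variations by Mond and Hanson [19]. Smart and Mond [22] replaced convexity by invexity, and Kim and Lee [15] by pseudoinvexity. Nondifferentiable multiobjective fractional versions were treated by Mishra *et al.* [18] and by Kailey and Gupta [11].

For static programs, higher-order symmetric duality with support functions was studied by Chen [4], and its strong duality theory was refined in [1, 6]. Second- and higher-order fractional variational pairs appear in [13, 14, 16]. The closest work is that of Dhingra *et al.* [7]. Their Theorem 3.2 takes a weakly efficient primal solution at which certain Hessians are nonsingular and certain vectors are linearly independent, and asserts that it is dual feasible with the same value. To our knowledge, every strong duality theorem in this line is conditional in the same way: a solution must be supplied first.

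We obtain the following results for the pair of [7].

1. With free end velocities, and under the pseudoinvexity, surjectivity, regularity and ratio conditions (H1)–(H4) below, the two problems have a common solution (Theorem 3.2). For one objective, this gives a theorem of the linear programming type, in which feasibility of both problems implies solvability of both with no gap.
2. With zero end velocities, Theorem 3.2 of [7] is false (Example 4.3). Under pseudoinvexity with a margin, we determine exactly when the common value can still be approached from both sides, and we bound the gap from below with a sharp exponent (Theorem 3.7).

Our hypotheses are global and do not follow from the pointwise hypotheses of [7]. For several objectives we produce a common value for each weight vector satisfying them. We do not claim that every efficient primal value is a dual value.

The main observation is that higher-order pseudoinvexity, combined with surjectivity of the higher-order terms, yields gradient inequalities of the type of Polyak [21] and Łojasiewicz [17]. That such inequalities imply invexity is noted in [12]. Their use for smooth finite-dimensional minimax problems comes from Nouiehed *et al.* [20] and Yang *et al.* [23], whose ideas we adapt. We also use the saddle envelope of Attouch and Wets [2] (see [10] for nonconvex functions), a regularity argument of Brezis and Stampacchia [3], and Dinkelbach's parametrization [8].

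Section 2 contains the definitions and a descent lemma. The dual pair and the duality theorems are in Section 3. Section 4 gives applications and counterexamples, and Section 5 concludes.

## 2. Notations and preliminaries

Let $I=[0,T]$. Integrals are over $I$ unless limits are shown. Inequalities between vector functions hold componentwise and almost everywhere, and $\|\cdot\|$ is the $L^2$ norm. Since the constraints contain second derivatives, the trajectory spaces are
$$X=(W^{2,\infty}\cap H^1_0)(I;\mathbb R^n),\qquad Y=(W^{2,\infty}\cap H^1_0)(I;\mathbb R^m).$$
Their nonnegative cones $X_+,Y_+$ are dense in the nonnegative cones $\bar X_+,\bar Y_+$ of $H_0^1$. A trajectory is *clamped* if its derivative also vanishes at $0$ and $T$. A *control* is a bounded measurable function.

We abbreviate $f(t,x,\dot x,y,\dot y)$ to $f(x,y)$ and write $\mathcal E_xf=f_x-\frac{d}{dt}f_{\dot x}$, and similarly $\mathcal E_yf$. The support function of a compact convex set $B$ is $\mathcal S(x|B)=\max_{w\in B}x^Tw$.

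A *kernel* is a $C^1$ function $h(t,x,\dot x,y,\dot y,p)$ such that $h$ and $\nabla_ph$ vanish at $p=0$. We put
$$[h]=h-p^T\nabla_ph .$$
A weight vector $\lambda\in\mathbb R^k$ with $\lambda^j>0$ and $\sum_j\lambda^j=1$ is fixed throughout. For $\alpha\in(0,1]$ we write $\varrho(s)=s^{1+\alpha}+s^2$. The letters $c,C$ denote positive constants that may change from line to line.

**Definition 2.1.** A feasible solution *dominates* another if it is at least as good in every objective and better in one. It is *efficient* if no feasible solution dominates it.

**Definition 2.2.** Let $u\in X$, let $h^1,\dots,h^k$ be kernels evaluated along $u$ at controls $q^1,\dots,q^k$, and put $\sigma=\sum_j\lambda^j\nabla_qh^j$. The functional $\int\ell(t,x,\dot x)\,dt$ is *higher-order pseudoinvex at $(u,q)$ with respect to $(h^j)$* if for each $x\in X_+$ there is a control $\eta$ with $\eta+u\ge0$ such that
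$$\int\eta^T(\mathcal E_x\ell(u)+\sigma)\,dt\ge0\quad\Longrightarrow\quad\int\ell(x)\,dt\ge\int\Big\{\ell(u)+\sum_j\lambda^j[h^j]\Big\}dt .$$
It has *margin* $c$ if $c(\|x-u\|_{H^1}^2+\|\sigma\|^2)$ may be added to the last right-hand side. The same terms are used on $Y$.

This is Definition 2.5 of [7], combined with the sign conditions on $\eta$ from their weak duality theorem.

The next lemma is a parametric form of Łojasiewicz's finite length argument [17].

**Lemma 2.3.** *Let $\mathcal H$ be a Hilbert space and $Z$ a metric space. Let $\varphi_z:\mathcal H\to\mathbb R$ for $z\in Z$, and let $G:Z\times\mathcal H\to\mathcal H$ be continuous. Suppose that, for some $C$ and all $z,a,d$,*
$$\varphi_z(a+d)\le\varphi_z(a)+\langle G(z,a),d\rangle+C\varrho(\|d\|),\qquad \varphi_z(a)-\inf\varphi_z\le C\varrho(\|G(z,a)\|).$$
*Then there is a continuous map $z\mapsto a(z)$ such that $G(z,a(z))=0$ and $a(z)$ minimizes $\varphi_z$.*

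*Proof.* Fix $\gamma\in(0,1]$ with $4C\gamma^\alpha\le1$. Starting from $a_0=0$, put
$$G_i=G(z,a_i),\qquad s_i=\gamma\min\{1,\|G_i\|^{1/\alpha}\},\qquad a_{i+1}=a_i-s_iG_i/\|G_i\|,$$
with $a_{i+1}=a_i$ if $G_i=0$. Each $a_i$ is continuous in $z$. Let $\delta_i=\varphi_z(a_i)-\inf\varphi_z$. Since $C\varrho(s_i)\le2Cs_i^{1+\alpha}\le\frac12s_i\|G_i\|$, we have
$$\delta_i-\delta_{i+1}\ge\tfrac12s_i\|G_i\|,\qquad\|G_i\|\ge\beta(\delta_i),\qquad\text{where }\beta(\delta)=\varrho^{-1}(\delta/C).$$
While $\delta_i\ge\epsilon$, each step therefore lowers $\delta_i$ by at least a positive amount independent of $z$. As $\delta_0\le C\varrho(\|G(z,0)\|)$ is locally bounded, $\delta_i\to0$ locally uniformly in $z$.

The function $\beta$ is increasing, and $1/\beta$ is integrable near $0$ because $\alpha>0$. Hence
$$\sum_{l\ge i}s_l\le2\int_0^{\delta_i}\frac{d\delta}{\beta(\delta)} .$$
So $a_i$ converges locally uniformly to a continuous map $a(z)$. Since $s_i\to0$, we get $G(z,a(z))=0$. The second hypothesis then shows that $a(z)$ is a minimizer. □

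## 3. Higher-order dual formulation

For $j=1,\dots,k$ the data are:

- $C^2$ functions $f^j,g^j$ of $(t,x,\dot x,y,\dot y)$;
- kernels $\mathfrak H_1^j,\mathfrak K_1^j$ with last argument in $\mathbb R^m$, and kernels $\mathfrak H_2^j,\mathfrak K_2^j$ with last argument in $\mathbb R^n$;
- nonempty compact convex sets $\hat B^j,\hat E^j\subset\mathbb R^n$ and $\hat D^j,\hat H^j\subset\mathbb R^m$.

A *primal tuple* consists of $x\in X_+$, $y\in Y$ and controls $z^j(t)\in\hat D^j$, $r^j(t)\in\hat H^j$, $p^j(t)\in\mathbb R^m$. A *dual tuple* consists of $u\in X$, $v\in Y_+$ and controls $w^j(t)\in\hat B^j$, $s^j(t)\in\hat E^j$, $q^j(t)\in\mathbb R^n$. With the kernels evaluated along the tuple, set
$$\begin{aligned}
\mathcal F^j&=\int\{f^j(x,y)+\mathcal S(x|\hat B^j)-y^Tz^j+[\mathfrak H^j_1]\}\,dt,\\
\mathcal G^j&=\int\{g^j(x,y)-\mathcal S(x|\hat E^j)+y^Tr^j+[\mathfrak K^j_1]\}\,dt,\\
\mathcal M^j&=\int\{f^j(u,v)-\mathcal S(v|\hat D^j)+u^Tw^j+[\mathfrak H^j_2]\}\,dt,\\
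\mathcal N^j&=\int\{g^j(u,v)+\mathcal S(v|\hat H^j)-u^Ts^j+[\mathfrak K^j_2]\}\,dt .
\end{aligned}$$
For $\theta\in\mathbb R^k_+$ put
$$L_\theta=\sum_j\lambda^j(f^j-\theta^jg^j),\qquad h^j_{i,\theta}=\mathfrak H^j_i-\theta^j\mathfrak K^j_i,$$
$$\zeta=\sum_j\lambda^j(z^j+\theta^jr^j),\qquad\omega=\sum_j\lambda^j(w^j+\theta^js^j),$$
$$\sigma_1=\sum_j\lambda^j\nabla_ph^j_{1,\theta},\qquad\sigma_2=\sum_j\lambda^j\nabla_qh^j_{2,\theta}.$$
The constraints with parameter $\theta$ are
$$V:=\mathcal E_yL_\theta(x,y)-\zeta+\sigma_1\le0,\qquad y^TV\ge0,\tag{1}$$
$$U:=\mathcal E_xL_\theta(u,v)+\omega+\sigma_2\ge0,\qquad u^TU\le0.\tag{2}$$

**(HP)** Minimize $\hat m=(\mathcal F^j/\mathcal G^j)_j$ over the primal tuples that satisfy $\mathcal F^j\ge0$, $\mathcal G^j>0$ and (1) with $\theta=\hat m$.

**(HD)** Maximize $\hat n=(\mathcal M^j/\mathcal N^j)_j$ over the dual tuples that satisfy $\mathcal M^j\ge0$, $\mathcal N^j>0$ and (2) with $\theta=\hat n$.

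Restricting both problems to clamped trajectories gives the pair of [7] with weight $\lambda$.

We call $(x,y)\in X_+\times Y_+$ a *common solution with value $\theta$* if, for suitable controls with $p=0$ and $q=0$, it is feasible for both problems and $\hat m=\hat n=\theta$.

### Parametric formulation

Define
$$\mathcal A^j(x,y)=\int\{f^j+\mathcal S(x|\hat B^j)-\mathcal S(y|\hat D^j)\}\,dt,\qquad
\mathcal B^j(x,y)=\int\{g^j-\mathcal S(x|\hat E^j)+\mathcal S(y|\hat H^j)\}\,dt,$$
$$\Phi_\theta=\sum_j\lambda^j(\mathcal A^j-\theta^j\mathcal B^j),\qquad R^j=\frac{\mathcal A^j}{\mathcal B^j},\qquad R=\frac{\sum_j\lambda^j\mathcal A^j}{\sum_j\lambda^j\mathcal B^j}.$$

A primal tuple is *$\theta$-pseudoinvex* if $\int\{-L_\theta(x,\cdot)+\zeta^T(\cdot)\}\,dt$ is higher-order pseudoinvex at $(y,p)$ with respect to $(-h^j_{1,\theta})$. A dual tuple is *$\theta$-pseudoinvex* if $\int\{L_\theta(\cdot,v)+\omega^T(\cdot)\}\,dt$ is higher-order pseudoinvex at $(u,q)$ with respect to $(h^j_{2,\theta})$.

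The pseudoinvexity assumption used in [7] to obtain efficiency takes the following form.

**(W)** Every feasible solution of either problem is $\theta$-pseudoinvex for $\theta$ equal to its own value.

The next result is Theorem 3.1 of [7], with two intermediate inequalities recorded for later use.

**Theorem 3.1 (Weak duality).** *A $\theta$-pseudoinvex primal tuple that satisfies (1) obeys*
$$\Phi_\theta(x,v')\le\sum_j\lambda^j(\mathcal F^j-\theta^j\mathcal G^j)\qquad\text{for all }v'\in\bar Y_+.\tag{3}$$
*A $\theta$-pseudoinvex dual tuple that satisfies (2) obeys*
$$\Phi_\theta(x',v)\ge\sum_j\lambda^j(\mathcal M^j-\theta^j\mathcal N^j)\qquad\text{for all }x'\in\bar X_+.\tag{4}$$
*Here $f^j,g^j$ are assumed to have at most quadratic growth. If two feasible solutions are pseudoinvex for their respective values $\hat m$ and $\hat n$, then*
$$\sum_j\lambda^j(\hat m^j-\hat n^j)\mathcal B^j(x,v)\ge0.$$
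*When all $\mathcal B^j(x,v)$ are positive, it is therefore impossible that $\hat m\le\hat n$ and $\hat m\ne\hat n$.*

*Proof.* From $\eta+y\ge0$ and (1) we get $-\eta^TV\ge y^TV\ge0$, so the premise of Definition 2.2 holds. Its conclusion, together with $v'^Tz^j\le\mathcal S(v'|\hat D^j)$ and $v'^Tr^j\le\mathcal S(v'|\hat H^j)$, gives (3) on $Y_+$. Density extends it to $\bar Y_+$. The proof of (4) is symmetric.

For feasible solutions the right-hand sides vanish. Thus $\Phi_{\hat m}(x,v)\le0\le\Phi_{\hat n}(x,v)$, and we subtract. □

**Theorem 3.2 (Strong duality).** *Let $\Theta=[\underline\theta,\overline\theta]^k$ with $0<\underline\theta\le\overline\theta$. Suppose that there are $c_0,C_0>0$, $\alpha\in(0,1]$ and $\kappa\ge1$ such that the following hold for all $\theta\in\Theta$, all indices and all arguments.*

**(H1)** *Write $\mathsf z=(x,\dot x,y,\dot y)$. Each $F\in\{f^j,g^j\}$ satisfies*
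$$|F(t,0)|+|\nabla_{\mathsf z}F(t,0)|+|\nabla^2_{\mathsf z}F|\le C_0,\qquad|\partial_t\nabla_{\mathsf z}F|\le C_0(1+|\mathsf z|).$$
*Moreover, $(L_\theta)_{\dot x\dot x}\succeq c_0\,\mathrm{Id}$ and $(L_\theta)_{\dot y\dot y}\preceq-c_0\,\mathrm{Id}$.*

**(H2)** *For $h\in\{-h^j_{1,\theta},h^j_{2,\theta}\}$ and every vector $\sigma$ of the appropriate dimension, there is $p$ with*
$$\nabla_ph=\sigma,\qquad|p|\le C_0(1+|\sigma|),\qquad[h]\ge-C_0\varrho(|\sigma|).$$

**(H3)** *All primal and dual tuples are $\theta$-pseudoinvex.*

**(H4)** *On $X_+\times Y_+$ we have $\mathcal A^j,\mathcal B^j>0$ and $R^i\le\kappa R^j$. There are $x_0\in X_+$ and $v_0\in Y_+$ with $R(x_0,\cdot)\le\overline\theta/\kappa$ on $Y_+$ and $R(\cdot,v_0)\ge\kappa\underline\theta$ on $X_+$.*

*Then (HP) and (HD) have a common solution with value $\theta^*\in\Theta$. In neither problem is it dominated by a feasible solution with value in $\Theta$. If (W) holds, it is efficient for both problems.*

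**Remark 3.3.** (a) By (3) and (4), the last sentence of (H4) follows from the other hypotheses if there are feasible solutions with $\hat m,\kappa\hat m,\hat n,\hat n/\kappa\in\Theta$. For $k=1$ we may take $\kappa=1$. Then (H4) holds as soon as $\mathcal A^1,\mathcal B^1$ are positive and each problem has a feasible value in $\Theta$.

(b) Condition (H2) holds with $\alpha=1$ if the kernels are $C^2$ and the Hessians $\nabla_{pp}h$ have uniformly bounded inverses. Indeed, Hadamard's theorem makes $p\mapsto\sigma=\nabla_ph$ a diffeomorphism with $|p|\le C|\sigma|$, and $d[h]=-p^Td\sigma$. Exponents $\alpha<1$ allow singular Hessians, as in Example 4.1.

The proof uses two lemmas. For $a\in L^2(I;\mathbb R^n)$, $b\in L^2(I;\mathbb R^m)$ and $\tau>0$, put
$$K_{\theta,a,b}(x,y)=\Phi_\theta(x,y)+\tfrac\tau2\|x-a\|^2-\tfrac\tau2\|y-b\|^2 .$$

**Lemma 3.4.** *Assume (H1) and fix $\tau$ sufficiently large. Then $K_{\theta,a,b}$ has a unique saddle point $(x,y)=J_\theta(a,b)$ on $\bar X_+\times\bar Y_+$. Denote the saddle value by $\Psi_\theta(a,b)$.*

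*(a) As a map into $H^1_0$, $J_\theta(a,b)$ is jointly continuous, and it is Lipschitz in $(a,b)$ uniformly in $\theta\in\Theta$.*

*(b) $\Psi_\theta$ is differentiable, with $\nabla_a\Psi_\theta=\tau(a-x)$ and $\nabla_b\Psi_\theta=\tau(y-b)$.*

*(c) If $a,b$ are bounded, then $(x,y)\in X_+\times Y_+$, and there are controls such that*
$$x^Tw^j=\mathcal S(x|\hat B^j),\quad x^Ts^j=\mathcal S(x|\hat E^j),\quad y^Tz^j=\mathcal S(y|\hat D^j),\quad y^Tr^j=\mathcal S(y|\hat H^j),\tag{5}$$
$$\begin{aligned}U&:=\mathcal E_xL_\theta(x,y)+\omega-\nabla_a\Psi_\theta\ge0,& x^TU&=0,\\ V&:=\mathcal E_yL_\theta(x,y)-\zeta-\nabla_b\Psi_\theta\le0,& y^TV&=0.\end{aligned}\tag{6}$$

*Proof.* By (H1), for large $\tau$ the Hessian of $L_\theta+\frac\tau2|x|^2$ in $(x,\dot x)$ is at least $\frac{c_0}2\mathrm{Id}$. The same holds for the Hessian of $-L_\theta+\frac\tau2|y|^2$ in $(y,\dot y)$. So $K_{\theta,a,b}$ is continuous, strongly convex in $x$ and strongly concave in $y$ on $H^1_0$. Such a function has a unique saddle point on a product of nonempty closed convex sets [9, Ch. VI].

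(a) Write $\xi=(x,y)$ and
$$P(t,\xi,\dot\xi)=((L_\theta)_{\dot x},-(L_\theta)_{\dot y}),\qquad Q(t,\xi,\dot\xi)=((L_\theta)_x,-(L_\theta)_y),$$
$$\Sigma_\theta(\xi)=\sum_j\lambda^j\int\{\mathcal S(x|\hat B^j)+\theta^j\mathcal S(x|\hat E^j)+\mathcal S(y|\hat D^j)+\theta^j\mathcal S(y|\hat H^j)\}\,dt.$$
For all $\xi'\in\bar X_+\times\bar Y_+$, the saddle point satisfies
$$\int\{P^T(\dot\xi'-\dot\xi)+(Q+\tau\xi-\tau(a,b))^T(\xi'-\xi)\}\,dt+\Sigma_\theta(\xi')-\Sigma_\theta(\xi)\ge0.\tag{7}$$
The map $(\xi,\dot\xi)\mapsto(Q+\tau\xi,P)$ is strongly monotone, because the derivatives that mix $(x,\dot x)$ with $(y,\dot y)$ cancel in the symmetric part of its Jacobian. For the same reason,
$$d^TP_{\dot\xi}\,d\ge c_0|d|^2\qquad\text{for all }d.\tag{8}$$
Let $\xi'=(x',y')=J_{\theta'}(a',b')$ and add the two inequalities (7). The functional $\Sigma_\theta-\Sigma_{\theta'}$ has Lipschitz constant at most $C|\theta-\theta'|$. We obtain
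$$\|\xi-\xi'\|_{H^1}\le C\big(\|a-a'\|+\|b-b'\|+|\theta-\theta'|(1+\|\xi\|_{H^1})\big).$$

(b) Take $\theta'=\theta$. The saddle inequalities give
$$(K_{\theta,a',b'}-K_{\theta,a,b})(x',y)\le\Psi_\theta(a',b')-\Psi_\theta(a,b)\le(K_{\theta,a',b'}-K_{\theta,a,b})(x,y').$$
By (a), both outer terms equal
$$\tau\langle a-x,a'-a\rangle+\tau\langle y-b,b'-b\rangle+O(\|a'-a\|^2+\|b'-b\|^2).$$

(c) The subgradients of $\int\mathcal S(x|B)\,dt$ are the measurable selections $w(t)\in B$ with $x^Tw=\mathcal S(x|B)$. By the subdifferential sum rule, there are therefore controls satisfying (5) such that
$$\int\{P^T(\dot\xi'-\dot\xi)+(Q+e)^T(\xi'-\xi)\}\,dt\ge0\qquad(\xi'\in\bar X_+\times\bar Y_+),\tag{9}$$
where $e=(\omega,\zeta)+\tau\xi-\tau(a,b)$ is bounded.

Following [3], let $\xi_\delta\in H^1_0$ solve $\xi_\delta-\delta\ddot\xi_\delta=\xi$. Then $\xi_\delta\ge0$, $\|\xi_\delta\|_{H^1}\le\|\xi\|_{H^1}$, and $\xi_\delta\to\xi$ as $\delta\to0$. Take $\xi'=\xi_\delta$ in (9). By (8), the inequality remains true when $P(t,\xi,\dot\xi)$ is replaced by $P(t,\xi,\dot\xi_\delta)$. Since $\xi_\delta-\xi=\delta\ddot\xi_\delta\in H_0^1$, integration by parts gives
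$$\int\Big\{-\frac d{dt}P(t,\xi,\dot\xi_\delta)+Q+e\Big\}^T\ddot\xi_\delta\,dt\ge0 .$$
By (8) and (H1), $c_0\|\ddot\xi_\delta\|\le C(1+\|\xi\|_{H^1}+\|e\|)$. Hence $\xi\in H^2$, and $\dot\xi$ is bounded.

Now (9) says that $\nu=-\frac d{dt}P+Q+e$ satisfies $\nu\ge0$ and $\xi^T\nu=0$. This is (6), since $\nu=(U,-V)$. Also, $\ddot\xi_i=0$ almost everywhere on $\{\xi_i=0\}$, so $\nu^T\ddot\xi=0$. With (8), this gives
$$c_0|\ddot\xi|\le|Q+e-P_t-P_\xi\dot\xi|.$$
The right-hand side is bounded, so $\xi\in W^{2,\infty}$. □

**Lemma 3.5.** *Assume (H1)–(H3). There is a map $\theta\mapsto(x_\theta,y_\theta)$, continuous from $\Theta$ into $H^1_0$, such that $J_\theta(x_\theta,y_\theta)=(x_\theta,y_\theta)$. Each $(x_\theta,y_\theta)$ lies in $X_+\times Y_+$ and is a saddle point of $\Phi_\theta$.*

*Proof.* Let $a,b$ be bounded and $(x,y)=J_\theta(a,b)$. By (H2) and measurable selection, there are controls $p^j$ with
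$$\nabla_ph^j_{1,\theta}=-\nabla_b\Psi_\theta(a,b),\qquad[h^j_{1,\theta}]\le C_0\varrho(|\nabla_b\Psi_\theta(a,b)|).$$
Together with the controls of Lemma 3.4(c), they form a primal tuple that satisfies (1). By (3), (5) and Hölder's inequality,
$$\sup_{\bar Y_+}\Phi_\theta(x,\cdot)\le\Phi_\theta(x,y)+C\varrho(\|\nabla_b\Psi_\theta(a,b)\|).$$
For every $b'$ we have $\Psi_\theta(a,b')\le\sup_{\bar Y_+}\Phi_\theta(x,\cdot)+\frac\tau2\|x-a\|^2$. Also,
$$\Phi_\theta(x,y)+\tfrac\tau2\|x-a\|^2=\Psi_\theta(a,b)+\tfrac1{2\tau}\|\nabla_b\Psi_\theta(a,b)\|^2.$$
Combining these relations, and arguing symmetrically with (4), we get for all $a',b'$
$$\Psi_\theta(a,b')\le\Psi_\theta(a,b)+C\varrho(\|\nabla_b\Psi_\theta(a,b)\|),\tag{10}$$
$$\Psi_\theta(a',b)\ge\Psi_\theta(a,b)-C\varrho(\|\nabla_a\Psi_\theta(a,b)\|).\tag{11}$$
By Lemma 3.4, $\nabla\Psi_\theta(a,b)$ is jointly continuous and uniformly Lipschitz in $(a,b)$. In particular, (10) and (11) extend by density to all $a,b\in L^2$.

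By (10), Lemma 2.3 applies to $-\Psi_\theta(a,\cdot)$ with parameter $(\theta,a)$. It gives a continuous maximizer $b=b(\theta,a)$ with $\nabla_b\Psi_\theta(a,b)=0$. Put
$$\varphi_\theta(a)=\max\Psi_\theta(a,\cdot),\qquad G(\theta,a)=\nabla_a\Psi_\theta(a,b(\theta,a)).$$
Since $\|\nabla_b\Psi_\theta(a+d,b)\|\le C\|d\|$, inequality (10) gives
$$\varphi_\theta(a+d)\le\Psi_\theta(a+d,b)+C\varrho(\|d\|)\le\varphi_\theta(a)+\langle G(\theta,a),d\rangle+C'\varrho(\|d\|).$$
By (11), for every $a'$,
$$\varphi_\theta(a')\ge\Psi_\theta(a',b)\ge\varphi_\theta(a)-C\varrho(\|G(\theta,a)\|).$$
A second application of Lemma 2.3 gives a continuous $a(\theta)$ with $G(\theta,a(\theta))=0$.

Both partial gradients of $\Psi_\theta$ vanish at $(x_\theta,y_\theta):=(a(\theta),b(\theta,a(\theta)))$. By Lemma 3.4(b), this pair is a fixed point of $J_\theta$. It is therefore bounded, and continuous in $\theta$ as an element of $H^1_0$. By Lemma 3.4(c), it lies in $X_+\times Y_+$ and satisfies (1), (2) and (5) with $p=q=0$. Inequalities (3) and (4) now say that it is a saddle point of $\Phi_\theta$. □

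*Proof of Theorem 3.2.* Map $\theta\in\Theta$ to the projection onto $\Theta$ of the vector $(R^j(x_\theta,y_\theta))_j$. This map is continuous by Lemma 3.5, so Brouwer's theorem gives a fixed point $\theta$. We show that the projection is inactive there. Write $R^j$ and $\mathcal B^j$ for their values at $(x_\theta,y_\theta)$.

Suppose that $R^j>\overline\theta$ for some $j$. By (H4), $R^i>\overline\theta/\kappa\ge R(x_0,v_0)\ge\underline\theta$ for all $i$. So $\theta^i=\min\{R^i,\overline\theta\}\ge\overline\theta/\kappa$, and
$$0<\sum_i\lambda^i\mathcal B^i(R^i-\theta^i)=\Phi_\theta(x_\theta,y_\theta)\le\Phi_\theta(x_0,y_\theta)\le0,$$
which is impossible.

Suppose instead that $R^j<\underline\theta$ for some $j$. Then $\theta^i=\max\{R^i,\underline\theta\}\le\kappa\underline\theta$ for all $i$, and
$$0>\Phi_\theta(x_\theta,y_\theta)\ge\Phi_\theta(x_\theta,v_0)\ge0,$$
which is also impossible.

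Hence $R^j=\theta^j$ for all $j$. With $p=q=0$ and the controls in (5), we have $\mathcal F^j=\mathcal M^j=\mathcal A^j$ and $\mathcal G^j=\mathcal N^j=\mathcal B^j$, and (1) and (2) hold. Thus $(x_\theta,y_\theta)$ is a common solution with value $\theta^*=\theta$. The remaining assertions follow from Theorem 3.1. □

For a single objective, every optimal solution of one problem can be completed to an optimal solution of the other.

**Theorem 3.6 (Direct and converse duality).** *Let $k=1$ and assume (H1)–(H4) and (W). Then both problems have optimal solutions, and their optimal values are equal. If $\bar x$ belongs to any optimal solution of (HP) and $\bar v$ to any optimal solution of (HD), then $(\bar x,\bar v)$ is a common solution.*

*Proof.* The first assertion is Theorem 3.2. By (3) and (4),
$$\Phi_{\theta^*}(\bar x,\cdot)\le0\le\Phi_{\theta^*}(\cdot,\bar v).$$
So $(\bar x,\bar v)$ is a saddle point of $\Phi_{\theta^*}$, and $R^1(\bar x,\bar v)=\theta^*$. It is then also the saddle point of $K_{\theta^*,\bar x,\bar v}$, and Lemma 3.4(c) supplies the required controls. □

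We turn to clamped trajectories. For a common solution $\xi^*=(x^*,y^*)$ with value $\theta^*$, put
$$\varepsilon=\max\{|\dot\xi^*(0)|,|\dot\xi^*(T)|\},\qquad\Delta=\inf\{|\hat m-\theta^*|+|\hat n-\theta^*|\},$$
where the infimum is over clamped feasible solutions of the two problems. In the setting of Theorem 3.6, $\Delta$ is exactly the duality gap of the clamped pair.

**Theorem 3.7 (Gap of the clamped pair).** *Let $\xi^*$ be a common solution with value $\theta^*$, and let (H1) hold for $\theta=\theta^*$. Suppose that, for some $c_1>0$, every feasible solution whose value is within $c_1$ of $\theta^*$ is pseudoinvex for that value with margin $c_1$. Then*
$$\Delta\ge c\,\varepsilon^3,$$
*where $c>0$ depends only on $T$, the dimensions, $c_0,c_1,C_0$, and bounds for the compact sets, for $\theta^*$ and for $\|\xi^*\|_{W^{2,\infty}}$. In particular, $\Delta=0$ if and only if $\xi^*$ is clamped. The exponent $3$ cannot be lowered.*

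*Proof.* Take clamped feasible solutions with $|\hat m-\theta^*|\le\delta$ and $|\hat n-\theta^*|\le\delta$, where $0<\delta\le\delta_0$ and $\delta_0$ is a small constant. Write $\xi=(x,y)$ for the primal trajectories. With the margins retained, (3) at the primal solution and (4) at $\xi^*$ give
$$\Phi_{\hat m}(x,y^*)\le-c_1(\|y-y^*\|_{H^1}^2+\|\sigma_1\|^2),\qquad\Phi_{\theta^*}(x,y^*)\ge c_1\|x-x^*\|_{H^1}^2 .$$
The two left-hand sides differ by at most $C\delta(1+\|x-x^*\|_{H^1}^2)$. For small $\delta_0$ it follows that
$$\|\xi-\xi^*\|_{H^1}^2+\|\sigma_1\|^2\le C\delta.\tag{12}$$
The same estimate holds for $(u,v)$ and $\sigma_2$.

Reversing time if necessary, assume $\varepsilon=|d|$ with $d=\dot\xi^*(0)$. Since $\xi^*\ge0$ and $\xi^*(0)=0$, we have $d\ge0$. Let $\mathbf 1$ denote a vector of ones.

Constraint (1) gives $\frac d{dt}(L_{\hat m})_{\dot y}\ge(L_{\hat m})_y-\zeta+\sigma_1$. We integrate this from $0$, using $\xi(0)=\dot\xi(0)=0$ and (12). For $0\le t\le l\le T$, we get
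$$(L_{\hat m})_{\dot y}(t,\xi,\dot\xi)-(L_{\hat m})_{\dot y}(0,0,0)\ge-C(l+\sqrt{l\delta})\mathbf 1 .$$
The left-hand side differs from $(L_{\theta^*})_{\dot y}(0,0,d)-(L_{\theta^*})_{\dot y}(0,0,0)$ by at most
$$C(\delta+t+|\xi-\xi^*|+|\dot\xi-\dot\xi^*|).$$
By (12), the mean of this error over $[0,l]$ is at most $C(l+\sqrt{\delta/l})$.

Constraint (2) gives the opposite one-sided estimate for $(L_{\theta^*})_{\dot x}$. With $P$ as in Lemma 3.4 for $\theta=\theta^*$, the two estimates together read
$$P(0,0,d)-P(0,0,0)\le C(l+\sqrt{\delta/l})\mathbf 1 .$$
Multiply by $d\ge0$ and use (8). This gives $c_0\varepsilon^2\le C\varepsilon(l+\sqrt{\delta/l})$, and the choice $l=\delta^{1/3}$ yields $\varepsilon^3\le C\delta$.

The bound is thus proved when $\Delta<\delta_0$. Otherwise it follows from $\varepsilon\le\|\dot\xi^*\|_\infty$. If $\varepsilon=0$, then $\xi^*$ is itself clamped and $\Delta=0$. Sharpness is proved in Example 4.4. □

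## 4. Applications of the duality theorems

In this section $I=[0,1]$, all the compact sets are $\{0\}$, and $\mathfrak H_1^j=\mathfrak K_2^j=0$. We write $\phi(t)=\sin\pi t$ and $\psi(s)=s^2/(1+s^2)$.

**Example 4.1 (Nonconvex data and singular Hessians).** Let $n=m=1$, let $k$ and $\lambda$ be arbitrary, and fix $M>2\pi^2$. Take
$$f^j=1+\tfrac12(\dot x-\dot\phi)^2+M\psi(x-\phi)+\delta\tilde f^j(t,x,y),$$
$$g^j=1+\tfrac12(\dot y-\dot\phi)^2+M\psi(y-\phi)+\delta\tilde g^j(t,x,y),$$
where $\tilde f^j,\tilde g^j$ are arbitrary functions of $C^2$ norm at most $1$. Let $\mathfrak K_1^j=\chi(p)$ and $\mathfrak H_2^j=\chi(q)$, with $\chi(s)=\mu(\sqrt{1+s^4}-1)$. The numbers $\delta,\mu>0$ are small, depending only on $M$.

Since $\psi''(1)=-\frac12$, the functional $\Phi_\theta$ is neither convex in $x$ nor concave in $y$ for $\theta\in\Theta=[\frac14,4]^k$. The Hessians of the kernels vanish at $0$. For $k\ge2$, the linear independence required in [7] is impossible.

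Condition (H1) is clear, and (H2) holds with $\alpha=\frac13$. Condition (H4) holds with $\kappa=2$ and $x_0=v_0=\phi$.

To check (H3) for a dual tuple, let $\hat x$ minimize $\Lambda=\int L_\theta(\cdot,v)\,dt$ over $H^1_0$. Comparison with $\phi$ gives $\hat x-\phi=O(\delta)$ in $H^1$. The Euler equation then gives the same bound in $C^2$, so $\hat x\ge0$.

For $|s_0|\le\frac14$ and all $s$,
$$(\psi'(s)-\psi'(s_0))(s-s_0)\ge-8|s_0|(s-s_0)^2 .$$
For $|s|\le\frac12$ this follows from convexity of $\psi$ on $[-\frac12,\frac12]$. Otherwise it follows from $\psi'(s)(s-s_0)\ge0$ and $|\psi'(s_0)|\le2|s_0|$.

With $\eta=\hat x-u$ we therefore have $\langle\Lambda'(u),-\eta\rangle\ge\frac12\|\dot\eta\|^2$. The premise of Definition 2.2 then gives $\|\dot\eta\|\le\|\sigma_2\|$, so
$$\Lambda(u)-\min\Lambda\le C_M\|\sigma_2\|^2.$$
Since $(\chi')^2\le-4\mu[\chi]$, the conclusion of Definition 2.2 holds when $4\mu C_M\le1$. Primal tuples are treated in the same way after division by $\sum_j\lambda^j\theta^j$.

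Theorem 3.2 thus gives a common solution for every weight vector.

**Example 4.2 (Condition (H2) cannot be omitted).** Let $k=n=m=1$, let all kernels vanish, and take $\Theta=[\frac12,2]$ and
$$f=2+\tfrac12(\dot x^2-\pi^2x^2)-\psi(y)\tanh x,\qquad g=1+\tfrac12(\dot y-\dot\phi)^2 .$$
Condition (H1) holds. By Wirtinger's inequality, (H4) holds with $\kappa=1$ and $x_0=v_0=0$.

For (H3), note that $\Phi_\theta$ is concave in $y$, because $|\psi''|\le2<\theta\pi^2$, and that $\Phi_\theta(\cdot,0)$ is convex. If $v\not\equiv0$, then
$$\int\phi\,U\,dt=-\int\phi\,\psi(v)\operatorname{sech}^2u\,dt<0 .$$
In that case $\eta=N\phi-u$ with $N$ large makes the premise of Definition 2.2 false. So (H3) holds.

The pair $(0,\phi)$ is primal feasible, and $(0,0)$ is dual feasible. The last display shows that dual feasibility forces $v=0$. But $y=0$ gives $V=\theta\pi^2\phi$, which violates (1) for $\theta>0$. Hence there is no common solution.

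**Example 4.3 (Failure of Theorem 3.2 of [7]).** Let $k=n=1$, $m=2$, $\mathfrak K_1=\frac12|p|^2$, $\mathfrak H_2=\frac12q^2$, and
$$f=1+\tfrac12\dot x^2+\tfrac12x^2,\qquad g=2+\tfrac12|\dot y|^2+\tfrac12|y|^2-y_1+y_2 .$$
Both integrands are at least $1$. With $Z=y-\ddot y+(-1,1)+p$, constraint (1) reads $Z\ge0$, $y^TZ\le0$. For $\eta=v-y$,
$$\int\{g(v)-g(y)+\tfrac12|p|^2-\eta^TZ\}\,dt=\tfrac12\|\dot\eta\|^2+\tfrac12\|\eta-p\|^2,$$
and the analogous identity holds for $f$. So the weak duality hypotheses of [7] hold at all feasible solutions.

Let $e_1=(1,0)$. For a clamped feasible solution, integration by parts gives
$$\mathcal G\le\mathcal G+\int(e_1-y)^TZ\,dt=\tfrac32-\tfrac12\|\dot y\|^2-\tfrac12\|y+p-e_1\|^2 .$$
Since $\mathcal F\ge1$, the feasible point $\bar x=0$, $\bar y=0$, $\bar p=e_1$ is optimal for the clamped primal, with value $\frac23$.

All three hypotheses of [7, Theorem 3.2] hold at this point. The Hessian in (i) is $-\frac23\mathrm{Id}$, the single vector in (ii) is $(0,-\frac23)$, and the gradients in (iii) vanish.

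With free end velocities, however,
$$x^*=0,\qquad y^*=\Big(1-\frac{\cosh(t-\frac12)}{\cosh\frac12},\,0\Big)$$
is a common solution with value $(\frac32+\tanh\frac12)^{-1}<0.51$. By Theorem 3.1, no dual value exceeds this number. The clamped pair therefore has a gap larger than $0.15$.

The faulty step in [7] is the passage from their equation (31) to (33): a vector orthogonal to linearly independent vectors need not vanish.

Admitting trajectories with corners does not rescue their statement. If the derivative terms are deleted from $f$ and $g$, the bound $\mathcal G\le\frac32$ needs no integration by parts. The same point is then optimal with value $\frac23$, while $(\bar x,\bar y)$ with $q=0$ has dual value $\frac12$.

**Example 4.4 (Sharpness of the exponent).** Let $k=n=m=1$, with the kernels of Example 4.3. On $[0,\infty)$ choose:

- $W(s)=s(1-s)_+^4$;
- a smooth $\Xi\ge0$ with $\Xi(s)=s$ on $[0,2]$ and $\Xi=0$ on $[3,\infty)$;
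- a smooth $\Gamma$ that vanishes on $[0,1]$, such that $\Gamma''$ has compact support and $\Gamma''\ge|\Xi''|$.

For $0<\varepsilon<\frac13$ put
$$f=1+\tfrac12\dot x^2,\qquad g=1+\tfrac12\big(\dot y-\varepsilon(W+\Gamma)'(t/\varepsilon)\big)^2 .$$
Constraint (1) reads $Z\ge0$, $yZ\le0$, where $Z=-\ddot y+(W+\Gamma)''(t/\varepsilon)+p$. The pair $x^*=0$, $y^*=\varepsilon^2W(t/\varepsilon)$ is a common solution with end velocity $\varepsilon$.

The first identity of Example 4.3 now has right-hand side $\frac12\|\dot\eta\|^2-\langle\eta,p\rangle+\frac12\|p\|^2$. This form is coercive by Wirtinger's inequality. So Theorem 3.7 applies with constants independent of $\varepsilon$.

The point $x=0$, $y=\varepsilon^2(W-\Xi)(t/\varepsilon)$, $p=0$ is clamped. It is feasible, because $Z=(\Gamma+\Xi)''(t/\varepsilon)\ge0$ vanishes for $t\le\varepsilon$, and $y\le0$ for $t\ge\varepsilon$. The difference $g(y)-g(y^*)$ is $O(\varepsilon^2)$ and is supported in $[0,3\varepsilon]$, so $\hat m-\theta^*=O(\varepsilon^3)$.

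On the dual side, take $u=q=0$ and clamped $v\ge0$ tending to $y^*$ in $H^1$. The dual values tend to $\theta^*$. Hence $\Delta=O(\varepsilon^3)$.

## 5. Conclusion

Under (H1)–(H4) and with free end velocities, the higher-order fractional variational pair has a common solution for the prescribed weight, and this solution is efficient for both problems under (W). No primal solution has to be known in advance. The surjectivity of the higher-order terms cannot be omitted, since the conclusion fails for the first-order pair. Zero end velocities can create a duality gap. Under (H1) and pseudoinvexity with a margin, that gap vanishes exactly when the common solution is already clamped, and it obeys a sharp cubic lower bound. We have not determined whether the comparability of the ratios in (H4) can be dispensed with when $k\ge2$.
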